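# Lower bounds for polynomial chaos and cubature in Bayesian inversion of log-normal diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inversion of a diffusion equation with coefficient $K=e^a$, from finitely many linear observations with Gaussian noise of fixed covariance. The prior on $a$ is a Hölder continuous Gaussian field of finite smoothness, for example any Matérn field. If the forward map has a regular zero, we show that the best $n$-term Hermite approximation of the posterior density has $L^2$ error at least $\exp(-C(\log\log n)^2)$, in every series representation of the prior. There is then no algebraic rate. Next we consider $N$-point cubature rules, randomized and multilevel ones included, which do not depend on the observation functional or the data. In the worst case over a ball of smooth functionals, their error for the normalizing constant is at least $N^{-1/2}\exp(-C(\log\log N)^2)$. Thus the Monte Carlo exponent $1/2$ is optimal for such rules. Both bounds are sharp up to the value of $C$. The second lower bound also holds for deterministic ratio estimators of posterior expectations. Finally, if the prior is part of the input and the randomized strong exponential time hypothesis holds, no algorithm attains an order above one, however smooth the input.

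## 1. Introduction

Let $P(a)$ solve $-\nabla\cdot(e^a\nabla P)=f$ with homogeneous Dirichlet conditions in a bounded domain $D\subset\mathbb R^d$. We wish to infer $a$ from data

$$\delta=\mathcal G(a)+\vartheta\in\mathbb R^k,\qquad \vartheta\sim N(0,\Sigma),\tag{1.1}$$

where $\mathcal G(a)$ consists of $k$ linear functionals of $P(a)$ and $\Sigma>0$ is fixed. For a Gaussian prior $\mu$, the posterior $\mu^\delta$ is given by

$$\frac{d\mu^\delta}{d\mu}=\frac{\Theta}{Z},\qquad \Theta(a)=\exp\Big(-\frac12|\delta-\mathcal G(a)|_\Sigma^2\Big),\qquad Z=\int\Theta\,d\mu,\tag{1.2}$$

where $|y|_\Sigma^2=y^\top\Sigma^{-1}y$.

Hoang and Schwab [11] proved that an MCMC Finite Element method for this problem has sampling error $O(N^{-1/2})$ after $N$ steps; a multilevel version is in [10]. Their coefficient is $K_*+e^a$ with $K_*\ge0$, and their main concern is that $\mathcal G$ may be unbounded, as it is when $K_*=0$.

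Much work has aimed at improving the exponent $1/2$. For bounded parameters, Schwab and Stuart [19] showed that the posterior density inherits the polynomial chaos sparsity of the forward solution, and they expected their techniques to carry over to log-normal coefficients. Higher order Quasi-Monte Carlo (QMC) rates for bounded parameters are proved in [5]. For the log-normal *forward* problem, sparsity and QMC rates are established in [2, 6, 8]. Posteriors under Gaussian and Besov priors are treated in [6, 9, 18], through bounds on the derivatives or the holomorphic extension of $\Theta$. Such bounds are available when $\mathcal G$ is uniformly bounded, in particular when $\inf K_*>0$.

We show that for $K_*=0$ these improvements are in general impossible. Let the prior be Hölder continuous and of finite smoothness (Assumption 3.1).

* Suppose that $\mathcal G$ has a zero at which its derivative is surjective. Then, for all $\delta$ and $\Sigma$, the best $n$-term Hermite approximation of $\Theta$ has error at least $\exp(-C(\log\log n)^2)$ (Theorem 4.3). No choice of basis for the prior avoids this.
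* Consider cubature rules with $N$ forward solves and arbitrary real weights, chosen without knowledge of the observation functional and the data. Their error for $Z$, in the worst case over a ball of smooth functionals, is at least $N^{-1/2}\exp(-C(\log\log N)^2)$ (Theorem 4.5). The same holds for deterministic ratio estimators of posterior expectations (Theorem 4.6).

Theorems 4.3 and 4.5 come with upper bounds of the same form. A further result concerns all algorithms, adaptive ones included, when the prior is part of the input. Under the randomized strong exponential time hypothesis, accuracy $\varepsilon$ cannot be reached in time $\varepsilon^{-\varrho}$ with $\varrho<1$, even with a factor polynomial in the input length (Theorem 4.7).

The mechanism is the identity $P(a-t)=e^tP(a)$ for constant $t$. The shift costs a factor $e^{-Ct^2}$ in prior probability, and it acts like dividing the noise level by $e^t$. A problem with fixed noise therefore contains small noise problems of every level. Noise of size $m^{-C}$ makes the likelihood depend strongly on $m$ directions, and $m\approx\log n$ directions are already too many for $n$ terms or nodes.

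Difficulties of polynomial chaos surrogates of the *forward map* in inversion were discussed in [15]; the effect studied here occurs even when the forward map is very sparse. Our fooling functions are sums of squares, an idea we take from the Schur product technique of [14, 21]. The exponent $1/2$ is related to the discrepancy of half-spaces in high dimension [1]. Resampling of coordinates is a standard tool for Boolean functions [17], and the rotation argument in Appendix B follows its use for Gaussian polynomials in [13].

The paper is organized as follows. Section 2 contains abstract lower bounds under Gaussian measures. Section 3 introduces the elliptic problem and studies its response to oscillatory perturbations. The main theorems are proved in Section 4, and Section 5 discusses their scope. Appendices A and B contain the proofs of three auxiliary results. By $c$ and $C$ we denote positive constants which may change between occurrences. They may depend on the fixed problem, but not on approximation parameters such as $n,N,m,M$.

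## 2. Approximation and integration under Gaussian measures

Let $\mu$ be a Gaussian measure with Cameron–Martin space $\mathcal H$, and let $h\in\mathcal H$. The Cameron–Martin formula [3] and the Cauchy–Schwarz inequality give

$$\int|F(x+h)|\,d\mu(x)\le e^{\|h\|_{\mathcal H}^2/2}\|F\|_{L^2(\mu)},\qquad \mu(\mathcal A+h)\ge e^{-\|h\|_{\mathcal H}^2}\mu(\mathcal A)^2.\tag{2.1}$$

### 2.1. Hermite approximation

Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. Write $F\in L^2(\gamma)$ as $\sum_\nu F_\nu H_\nu$, with orthonormal tensorized Hermite polynomials $H_\nu$, and put

$$\sigma_n(F)^2=\inf_{\#\Lambda\le n}\sum_{\nu\notin\Lambda}F_\nu^2,\qquad \tau_m(F)^2=\sum_{\#\operatorname{supp}\nu>m}F_\nu^2 .$$

Thus $\sigma_n$ is the best $n$-term error, and $\tau_m$ is the distance to sums of functions of at most $m$ variables.

**Lemma 2.1.** *There is an absolute constant $\theta_0<1$ such that $\sigma_n(F)^2\ge\tau_m(F)^2-n\theta_0^{2m}\|F\|_\infty^2$.*

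*Proof.* For $l\ge1$ the univariate polynomial $H_l$ has $L^2$ norm one and nonconstant modulus, so $\|H_l\|_{L^1}<1$. Moreover $H_l\to0$ locally uniformly [20, Sec. 8.22]. Applying Cauchy–Schwarz outside a large interval, we get $\|H_l\|_{L^1}\to0$. Hence $\theta_0=\sup_{l\ge1}\|H_l\|_{L^1}<1$. The claim follows from $|F_\nu|\le\theta_0^{\#\operatorname{supp}\nu}\|F\|_\infty$. □

Let $u,v\sim\gamma$, and let $S\subset\mathbb N$ contain each index independently with probability $p$, with $u,v,S$ independent. Define $u^p_j=v_j$ for $j\in S$ and $u_j^p=u_j$ otherwise. Then $u^p\sim\gamma$, and $u^p$ is independent of $S$.

**Lemma 2.2.** *For $F\in L^2(\gamma)$, $h\in\ell^2$, a measurable set $\mathcal A$ and $m\ge2$,*

$$\mathbb E[1_{\mathcal A}(u)F(u+h)]\le 9\sup_{m^{-3}\le p\le m^{-1}}\big|\mathbb E[1_{\mathcal A}(u)F(u^p+h)]\big|+10\,e^{|h|^2/2}\tau_m(F).$$

*Proof.* Let $\tilde F$ be a polynomial whose monomials each involve at most $m$ variables. Then $\pi(p)=\mathbb E[1_{\mathcal A}(u)\tilde F(u^p+h)]$ is a polynomial in $p$ of degree at most $m$. By the extremal property of Chebyshev polynomials,

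$$|\pi(0)|\le\Big(\frac{m+1}{m-1}\Big)^m\max_{[m^{-3},m^{-1}]}|\pi|\le9\max_{[m^{-3},m^{-1}]}|\pi| .$$

By (2.1), replacing $\tilde F$ by $F$ changes each $\pi(p)$ by at most $e^{|h|^2/2}\|F-\tilde F\|_{L^2}$. Take the infimum over $\tilde F$. □

### 2.2. Integration of ridge functions

We write $\hat y=y/|y|$. By $\mathcal E$ we denote the expectation over the randomness of a cubature rule.

**Proposition 2.3.** *Let $m,N\ge1$ and $R\ge2$ be integers, and let $Y$ be a random vector in $\mathbb R^m$. Assume that for every subspace $\mathcal L\subset(\mathbb R^m)^{\otimes R}$ of dimension at most $N$,*

$$\mathbb P\Big(R\le|Y|^2\le C_1R,\ \operatorname{dist}(\hat Y^{\otimes R},\mathcal L)^2\ge\tfrac12\Big)\ge p_0.\tag{2.2}$$

*Then for all, possibly random, nodes $Y_1,\dots,Y_N\in\mathbb R^m$ and weights $\omega_1,\dots,\omega_N\in\mathbb R$,*

$$\sup_{|\theta|_\infty\le C_0mR^2}\Big(\mathcal E\Big|\mathbb E\,e^{-(\theta\cdot Y)^2/2}-\sum_{i=1}^N\omega_ie^{-(\theta\cdot Y_i)^2/2}\Big|^2\Big)^{1/2}\ge\frac{c\,p_0}{R^2\sqrt N}.$$

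*Here $C_0$ is an absolute constant and $c$ depends only on $C_1$.*

The proof is given in Appendix A.

## 3. Elliptic equations with log-normal coefficients

### 3.1. The prior and the forward problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $V=H_0^1(D)$ and $0\ne f\in L^\infty(D)$. For $a\in L^\infty(D)$ let $P(a)\in V$ solve

$$-\nabla\cdot(K\nabla P)=f,\qquad K=e^a.\tag{3.1}$$

**Assumption 3.1.** *The prior $\mu$ is the law of a Gaussian field with paths almost surely in $C^{2\alpha}(\bar D)$, for some $0<\alpha<1/2$. Its Cameron–Martin space $\mathcal H$ contains $C^\beta(\bar D)$ for some integer $\beta$.*

This holds for the restriction to $D$ of any Matérn field on $\mathbb R^d$, since $\mathcal H$ is then a Sobolev space. The inclusion of $C^\beta(\bar D)$ in $\mathcal H$ is continuous by the closed graph theorem. Let $X$ be the closure of the smooth functions in $C^\alpha(\bar D)$. Then $\mu$ is a Gaussian measure on $X$, and it has full support because $\mathcal H$ is dense.

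A *representation* of $\mu$ is a series

$$a(u)=\bar a+\sum_{j\ge1}u_j\psi_j,\qquad u\sim\gamma,\tag{3.2}$$

which converges almost surely in $X$ and has law $\mu$. Karhunen–Loève and wavelet expansions are examples. The operator $Th=\sum_jh_j\psi_j$ is a contraction from $\ell^2$ to $\mathcal H$, and its adjoint $T^*$ is an isometry with $TT^*=I$ [16].

Put $w_S(u)=\sum_{j\in S}u_j\psi_j$. This is the average of the fields $w_S\pm w_{S^c}$, both distributed as $a-\bar a$. By Fernique's theorem, $\mathbb E\|w_S\|_{C^{2\alpha}}^2\le C$. Interpolation between $C^{2\alpha}$ and $L^2$ gives $\kappa>0$ such that

$$\mathbb E\|w_S\|_X^2\le C\Big(\sum_{j\in S}\|\psi_j\|_{L^2}^2\Big)^\kappa.\tag{3.3}$$

Neither these constants nor $\sum_j\|\psi_j\|_{L^2}^2=\mathbb E\|a-\bar a\|_{L^2}^2$ depend on the representation.

We also use the interior Schauder estimate [7, Sec. 8.11], applied to $P(a)$ and to $P(a)-P(a')$. For every ball $B\Subset D$, it shows that $a\mapsto P(a)\in C^{1,\alpha}(\bar B)$ is bounded and Lipschitz on bounded subsets of $X$.

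### 3.2. Bayesian inverse problem

Let $\mathcal G_i(a)=(o_i,P(a))$ for $i=1,\dots,k$, where $o_i\in L^\infty(D)$ and $(\cdot,\cdot)$ is the inner product of $L^2(D)$. Derivatives with respect to $a$ are normed as multilinear forms on $L^\infty(D)$.

**Lemma 3.2.** *Each derivative of $\mathcal G$ is bounded on bounded sets. Under Assumption 3.1,*

$$\int\|D^r\Theta\|^2d\mu\le e^{Cr^2},\qquad r\ge1.$$

*The constant is independent of $\delta$, and depends on the $o_i$ only through a bound on their norms.*

*Proof.* Let $a$ be real. By the Lax–Milgram lemma, $w\mapsto\mathcal G(a+w)$ is holomorphic and bounded by $Ce^{\|a\|_\infty}$ on the complex ball $\|w\|_\infty\le1$. This gives the first claim.

By the Schwarz lemma, $|\operatorname{Im}\mathcal G(a+w)|\le C$ for $\|w\|_\infty\le e^{-\|a\|_\infty}$. On that ball $|\Theta|\le\exp(\frac12|\operatorname{Im}\mathcal G|_\Sigma^2)\le C$. Cauchy's estimate yields $\|D^r\Theta(a)\|\le C(re^{\|a\|_\infty})^r$, and Fernique's theorem completes the proof. □

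The next assumption is needed only for the lower bound in Theorem 4.3.

**Assumption 3.3.** *There is $a_0\in X$ such that $\mathcal G(a_0)=0$ and $D\mathcal G(a_0):X\to\mathbb R^k$ is surjective.*

**Remark 3.4.** An example is a weighted mean pressure in a medium with injection on one side and extraction on the other. Take $D=(-1,1)^d$, $k=1$, $a_0=0$ and

$$o_1=\prod_{i\ge1}\cos\frac{\pi x_i}2,\qquad f=\sin(\pi x_1)\prod_{i\ge2}\cos\frac{\pi x_i}2 .$$

These are orthogonal Dirichlet eigenfunctions, so $\mathcal G(0)=0$. Since $\nabla f\cdot\nabla o_1\not\equiv0$, formula (3.7) below gives $D\mathcal G(0)\neq0$. By the implicit function theorem, the assumption persists under small changes of $f$ and of the $o_i$.

Some assumption of this kind is necessary. If $k=1$ and $o_1=f$, then $\overline{\mathcal G(a)}=\int e^a|\nabla P|^2$ for complex $a$, so $|\arg\mathcal G(a)|\le\|\operatorname{Im}a\|_\infty$. Then $\Theta$ is bounded and holomorphic on a strip, and the sparsity theory of [6] applies when the $\psi_j$ decay fast enough.

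### 3.3. Oscillatory perturbations of the coefficient

**Lemma 3.5.** *Let Assumption 3.1 hold and let $a_0\in X$.*

(i) *There are a ball $\mathcal U\subset X$ centred at $a_0$, a ball $B\Subset D$, and subspaces $W_M\subset\mathcal H$ of every dimension $M\ge2$, such that $\|\nabla P(a)\|_{L^2(B)}\ge c$ on $\mathcal U$ and*

$$\|a-a'\|_{\mathcal H}\le M^C\|\nabla P(a)-\nabla P(a')\|_{L^2(B)}\qquad\text{if }a,a'\in\mathcal U,\ a-a'\in W_M.\tag{3.4}$$

(ii) *If $D\mathcal G_1(a_0)\ne0$, there are a ball $\mathcal U$ centred at $a_0$ and subspaces $W_M\subset\mathcal H$ of every dimension $M\ge2$ such that*

$$|D^2\mathcal G_1(a)[w,w]|\ge M^{-C}\|w\|_{\mathcal H}^2\qquad\text{for }a\in\mathcal U,\ w\in W_M.\tag{3.5}$$

*Proof.* Let a unit vector $\mathbf e$, a number $\eta\in(0,1)$ and a ball $B$ be given. Compressing a bump function in the direction $\mathbf e$, we obtain a nonzero test function with

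$$\|\nabla\phi-\mathbf e\,\partial_{\mathbf e}\phi\|_{L^2}\le\eta\|\partial_{\mathbf e}\phi\|_{L^2}.\tag{3.6}$$

Place $M$ copies of it, scaled by $cM^{-1/d}$, with disjoint supports in $B$. Every linear combination $\phi$ of the copies satisfies (3.6). Let $W_M$ consist of the functions $w=\partial_{\mathbf e}\phi$. On $W_M$ we have $\|w\|_{\mathcal H}\le C\|w\|_{C^\beta}\le M^C\|w\|_{L^2}$. It remains to choose $\mathbf e,\eta,B,\mathcal U$ independently of $M$. The constants in $O(\eta)$ below do not depend on $\eta$ or $M$.

(i) As $f\ne0$, there is $x_0\in D$ with $\mathbf p=\nabla P(a_0)(x_0)\ne0$. Put $\mathbf e=\mathbf p/|\mathbf p|$ and $K_0=e^{a_0(x_0)}$. Choose $B\ni x_0$ and $\mathcal U$ so small that $|K-K_0|\le\eta$ and $|\nabla P(a)-\mathbf p|\le\eta$ on $B$ for all $a\in\mathcal U$.

If $a-a'=w=\partial_{\mathbf e}\phi$, then $e^a-e^{a'}=(K_0+O(\eta))w$. Testing both equations with $\phi$ gives

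$$\int e^a\nabla(P(a')-P(a))\cdot\nabla\phi=\int(e^a-e^{a'})\nabla P(a')\cdot\nabla\phi=(K_0|\mathbf p|+O(\eta))\|w\|_{L^2}^2 .$$

The left side is at most $C\|\nabla P(a)-\nabla P(a')\|_{L^2(B)}\|w\|_{L^2}$. A small $\eta$ yields (i).

(ii) Let $Q(a)$ solve (3.1) with right side $o_1$. Let $\Pi$ be the orthogonal projection onto $\nabla V$ for the inner product $(\mathbf v,\mathbf v')_K=\int K\mathbf v\cdot\mathbf v'$. The derivative of $\nabla P$ in the direction $w$ is $-\Pi(w\nabla P)$, and likewise for $Q$. Hence

$$\begin{aligned}D\mathcal G_1(a)[w]&=-(w\nabla P,\nabla Q)_K,\\ D^2\mathcal G_1(a)[w,w]&=2(\Pi(w\nabla P),w\nabla Q)_K-(w\nabla P,w\nabla Q)_K.\end{aligned}\tag{3.7}$$

By the first formula, there is $x_0$ at which $\mathbf p=\nabla P(a_0)(x_0)$ and $\mathbf q=\nabla Q(a_0)(x_0)$ are both nonzero. Choose a unit vector $\mathbf e$ with $2(\mathbf p\cdot\mathbf e)(\mathbf q\cdot\mathbf e)\ne\mathbf p\cdot\mathbf q$. One may take $\mathbf e$ parallel to $\mathbf p$ if $\mathbf p\cdot\mathbf q\ne0$, and parallel to $\mathbf p+\mathbf q$ otherwise. Choose $B$ and $\mathcal U$ as before, with also $|\nabla Q(a)-\mathbf q|\le\eta$ on $B$.

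Let $\mathbf p^\perp=\mathbf p-(\mathbf p\cdot\mathbf e)\mathbf e$. The field $\mathbf j=w\mathbf p^\perp-(\mathbf p^\perp\cdot\nabla\phi)\mathbf e$ is divergence free, so $\Pi(\mathbf j/K)=0$. By (3.6), up to errors of $L^2$ norm $O(\eta)\|w\|_{L^2}$,

$$w\nabla P\approx(\mathbf p\cdot\mathbf e)\nabla\phi+K_0\mathbf j/K,\qquad\text{and so}\qquad\Pi(w\nabla P)\approx(\mathbf p\cdot\mathbf e)\,w\,\mathbf e .$$

Therefore

$$D^2\mathcal G_1(a)[w,w]=K_0\big(2(\mathbf p\cdot\mathbf e)(\mathbf q\cdot\mathbf e)-\mathbf p\cdot\mathbf q+O(\eta)\big)\|w\|_{L^2}^2,$$

and a small $\eta$ yields (ii). □

## 4. Convergence rates and complexity

### 4.1. Polynomial chaos approximation of the posterior density

Fix a representation (3.2) and put $F(u)=\Theta(a(u))$. Let $A(a)$ be the matrix with entries $D^2\mathcal G_1(a)[\psi_i,\psi_j]$, and let $A_S$ denote the principal submatrix of $A$ with indices in $S$. For independent copies $w,w'$ of $w_{\mathbb N}$ we have $\|A(a)\|_{HS}^2=\mathbb E|D^2\mathcal G_1(a)[w,w']|^2$, so $A(a)$ is Hilbert–Schmidt. The following two lemmas are proved in Appendix B.

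**Lemma 4.1.** *Let $A$ be a symmetric Hilbert–Schmidt matrix with $|h^\top Ah|\ge\lambda|h|^2$ on an $M$-dimensional subspace of $\ell^2$, where $\lambda>0$. If $S$ contains each index independently with probability $p$, then*

$$\mathbb P(\|A_S\|_{HS}<p\lambda/2)\le\exp(-p^4M/8).$$

**Lemma 4.2.** *Let Assumption 3.1 hold, let $\eta\in(0,1)$, and let $\mathcal U\subset X$ be bounded. There is $c_*\in(0,1)$, independent of the representation, such that for all $b\in\mathcal U$, $S\subset\mathbb N$ and $\lambda\in(0,1]$,*

$$\mathbb P\big(|\mathcal G_1(b+w_S)|\le c_*\lambda^3,\ \|A(b+w_S)_S\|_{HS}\ge\lambda\big)\le\eta .$$

**Theorem 4.3.** *Let Assumption 3.1 hold, and fix $\delta\in\mathbb R^k$ and $\Sigma>0$.*

(i) *Under Assumption 3.3 there is $C$, independent of the representation, such that for all $m\ge2$ and $n\ge16$,*

$$\tau_m(F)\ge e^{-C(\log m)^2},\qquad\sigma_n(F)\ge e^{-C(\log\log n)^2}.$$

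(ii) *Suppose that $\sum_{j>J}\|\psi_j\|_{L^2}^2$ decays at an algebraic rate in $J$, as it does for the Karhunen–Loève expansion. Then $\sigma_n(F)\le Ce^{-c(\log\log n)^2}$ for $n\ge16$.*

*Proof.* (i) By monotonicity we may take $m$ large. Let $\mathcal U$ be the ball of Lemma 3.5(ii), and let $3\rho$ be its radius. For $t\ge0$ put

$$\mathcal N_t=\{a:\|a-a_0\|_X<\rho,\ |\mathcal G(a)|\le e^{-t}\},\qquad\mathcal A=\{u:a(u)\in\mathcal N_t\}.$$

*Step 1: the measure of $\mathcal A$.* Choose a $k$-dimensional space $W\subset\mathcal H$ on which $D\mathcal G(a_0)$ is bijective. By the implicit function theorem, each $a$ in a small ball about $a_0$ admits $w\in W$ with

$$\mathcal G(a+w)=0,\qquad\|w\|_{\mathcal H}\le1/2,\qquad\|a+w-a_0\|_X\le\rho/2 .$$

As $\mathcal G$ is locally Lipschitz, the set of $w$ in the unit ball of $W$ with $a+w\in\mathcal N_t$ has volume at least $ce^{-kt}$. Integrate over $a$ in the small ball, which has positive measure. Fubini's theorem and (2.1) give $ce^{-kt}\le C\mu(\mathcal N_t)^{1/2}$, that is,

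$$\gamma(\mathcal A)\ge ce^{-2kt}.\tag{4.1}$$

*Step 2: parameters.* Let $c_0=\min_{|y|\le1}\exp(-\frac12|\delta-y|_\Sigma^2)$ and $\eta=c_0/100$. Choose $L\ge1$ such that $\exp(-\frac12|\delta-y|^2_\Sigma)\le\eta$ whenever $|y_1|\ge L$. Put

$$M=8m^{13},\qquad\lambda=\tfrac12m^{-3}M^{-C},$$

with $C$ from (3.5). Define $t$ by $Le^{-t}=c_*\lambda^3$, so that $t=O(\log m)$.

Let $h=-tT^*1$, where $1$ is the constant function. Then $|h|=t\|1\|_{\mathcal H}$ and $a(u+h)=a(u)-t$, so

$$F(u+h)=\exp\big(-\tfrac12|\delta-e^t\mathcal G(a(u))|_\Sigma^2\big).$$

Thus $F(u+h)\ge c_0$ on $\mathcal A$. Also $F(u^p+h)\le\eta$ unless

$$|\mathcal G_1(a(u^p))|\le c_*\lambda^3.\tag{4.2}$$

*Step 3: resampling moves the field only slightly.* Let $m^{-3}\le p\le m^{-1}$, and consider the measurable seminorm $\|u\|_*=\mathbb E_S\|w_S(u)\|_X$. By (3.3) and Jensen's inequality, its mean is at most $Cp^{\kappa/2}$. This is at most $\eta\rho/2$ for large $m$. For $h'\in\ell^2$ we have $\|h'\|_*\le C\sqrt p\,|h'|$. Gaussian concentration [3, Sec. 4.5] therefore gives $\gamma(\|u\|_*>\eta\rho)\le e^{-cm}$. Markov's inequality, conditionally on $u$, now yields

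$$\mathbb P\big(u\in\mathcal A,\ \max(\|w_S(u)\|_X,\|w_S(v)\|_X)\ge\rho\big)\le2\eta\gamma(\mathcal A)+e^{-cm}.\tag{4.3}$$

*Step 4: resampling leaves the zero set.* Suppose that $u\in\mathcal A$ and both norms in (4.3) are below $\rho$. Then $b=a(u)-w_S(u)$ and $a(u^p)=b+w_S(v)$ lie in $\mathcal U$.

Since $S$ is independent of $u^p$, we may apply Lemma 4.1 conditionally on $u^p$, on the subspace $T^*W_M$. By (3.5),

$$\mathbb P\big(a(u^p)\in\mathcal U,\ \|A(a(u^p))_S\|_{HS}<\lambda\big)\le e^{-m}.$$

Next condition on $(u,S)$ with $b\in\mathcal U$. By Lemma 4.2, the probability that (4.2) holds together with $\|A(a(u^p))_S\|_{HS}\ge\lambda$ is at most $\eta$. Adding these bounds and using $0\le F\le1$, we get

$$\mathbb E[1_{\mathcal A}(u)F(u^p+h)]\le4\eta\gamma(\mathcal A)+2e^{-cm}\le5\eta\gamma(\mathcal A)$$

for large $m$, by (4.1).

Lemma 2.2 now gives $c_0\gamma(\mathcal A)\le45\eta\gamma(\mathcal A)+10e^{Ct^2}\tau_m(F)$. With (4.1) and $t=O(\log m)$, this proves the bound on $\tau_m$. The bound on $\sigma_n$ follows from Lemma 2.1, with $m$ a sufficiently large multiple of $\log n$. No constant depended on the representation.

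(ii) In mean square, Karhunen–Loève truncation after $J$ terms is at least as accurate as projection onto piecewise constants on $J$ cells. It therefore has an algebraic rate.

By (3.3) there is $q\in(0,1]$ with $\mathbb E\|w_{\{j>J\}}\|_\infty^2\le CJ^{-q}$. Put $|\nu_S|=\sum_{j\in S}\nu_j$. Differentiating the Hermite series gives

$$\sum_\nu|\nu_S|(|\nu_S|-1)\cdots(|\nu_S|-r+1)F_\nu^2=\sum_{j_1,\dots,j_r\in S}\|\partial_{j_1}\cdots\partial_{j_r}F\|_{L^2}^2 .$$

The right side is the mean square of $D^r\Theta(a)$ applied to $r$ independent copies of $w_S$. By Lemma 3.2 it is at most $e^{Cr^2}(\mathbb E\|w_S\|_\infty^2)^r$.

For $1\le r\le J/2$ let

$$\Lambda=\{\nu:\ |\nu_{\mathbb N}|\le J,\ |\nu_{\{j>J\}}|<r,\ \nu_j=0\text{ for }j>J^r\}.\tag{4.4}$$

Use the preceding estimate at order $r$ with $S=\mathbb N$ and $S=\{j>J\}$, and at order one with $S=\{j>J^r\}$. It gives $\sum_{\nu\notin\Lambda}F_\nu^2\le e^{Cr^2}J^{-qr}$.

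Take $r=\lceil c\log J\rceil$ with $c$ small. For large $J$, the last bound is at most $e^{-c'(\log J)^2}$, and $\#\Lambda\le4^J(J^r+1)^r\le8^J$. Choose $J=\lfloor\log_8n\rfloor$. □

**Remark 4.4.** In case (i), Stechkin's inequality shows that the Hermite coefficients of the posterior density belong to no $\ell^p$ with $p<2$. The bound on $\tau_m$ also covers other univariate bases. In a downward closed set of $n$ multi-indices, every support has at most $\log_2n$ elements. A sparse grid approximant on such a set, with constants on the lowest level, thus has $L^2(\gamma)$ error at least $e^{-C(\log\log n)^2}$. This holds even if the set is chosen adaptively.

### 4.2. Cubature for the normalizing constant and for posterior expectations

Let $k=1$. Fix $\Sigma>0$ and an arbitrarily large integer $s>d/2$, and let $\mathbb B$ be the unit ball of $H_0^s(D)$. We write $Z(o,\delta)$ for the constant in (1.2) with $o_1=o$. An *$N$-point rule* is an approximation

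$$Z_N(o,\delta)=\sum_{i=1}^N\omega_i\Theta_i,\qquad\Theta_i=\exp\Big(-\frac{(\delta-(o,P_i))^2}{2\Sigma}\Big).\tag{4.5}$$

The weights $\omega_i\in\mathbb R$ and the functions $P_i\in L^2(D)$ may be random. They may depend on $\mu,f,\Sigma$ and $s$, but not on $(o,\delta)$.

The $P_i$ may be exact solutions or Finite Element solutions on any meshes. Hence (4.5) includes Monte Carlo, QMC and Smolyak rules designed from the prior. It also includes their multilevel versions, with $N$ the total number of solves. Define

$$e_N=\inf_{Z_N}\ \sup_{o\in\mathbb B,\ |\delta|\le1}\big(\mathcal E|Z(o,\delta)-Z_N(o,\delta)|^2\big)^{1/2}.$$

**Theorem 4.5.** *Under Assumption 3.1, for all $N\ge16$,*

$$N^{-1/2}e^{-C(\log\log N)^2}\le e_N\le CN^{-1/2}e^{-c(\log\log N)^2}.$$

*The lower bound remains true if the supremum is restricted to $\delta=0$.*

*Proof.* By monotonicity we may take $N$ large. We begin with the lower bound.

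*Step 1: finitely many observations determine many directions.* Take $\mathcal U,B,W_M$ from Lemma 3.5(i), with $a_0=0$. Let $(\chi_i)$ be an orthonormal basis of $H_0^s(D)$ which is orthogonal in $L^2(D)$, ordered by decreasing $L^2$ norm. Then $\|\chi_i\|_{L^2}\le Ci^{-1/d}$. Put

$$y(a)=((\chi_i,P(a)))_{i\le m}\in\mathbb R^m .$$

Let $z=P(a)$ or $z=P(a)-P(a')$, with $a,a'\in\mathcal U$. Then $z$ is bounded in $L^2(D)$, and in $C^{1,\alpha}$ near $\bar B$. Mollification at a small scale $h$ gives $\|\nabla z\|_{L^2(B)}\le Ch^\alpha+Ch^{-s-1-d/2}\|z\|_{H^{-s}}$. Optimizing in $h$, we obtain $\kappa'>0$ with

$$\|\nabla z\|_{L^2(B)}\le C\|z\|_{H^{-s}}^{\kappa'}\le C\big(|((\chi_i,z))_{i\le m}|+m^{-1/d}\big)^{\kappa'}.\tag{4.6}$$

In particular $c\le|y(a)|\le C$ on $\mathcal U$ for all large $m$.

For a large fixed integer $C_2$ put

$$M=\lceil2\log_2N\rceil,\qquad\eta=M^{-C_2},\qquad m=\eta^{-d},\qquad R=M\eta^{-2}.$$

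Suppose that $a,a'\in\mathcal U$, $a-a'\in W_M$ and $|y(a)-y(a')|=O(\eta)$. If $C_2$ is large enough, (3.4) and (4.6) give $\|a-a'\|_{\mathcal H}\le1$.

Now $\mu$ is the law of the sum of a standard Gaussian vector in $W_M$ and an independent remainder. A subset of $W_M$ of diameter at most one lies in a unit cube, so its standard Gaussian measure is at most $2^{-M}$. Conditioning on the remainder, we find for every ball $B'\subset\mathbb R^m$ of radius $O(\eta)$ that

$$\mu\{a\in\mathcal U:y(a)\in B'\}\le2^{-M}.\tag{4.7}$$

*Step 2: the tensor powers are spread out.* Let $a,a'$ be independent with law $\mu(\cdot\,|\,\mathcal U)$, and write $y=y(a)$, $y'=y(a')$. If $(\hat y\cdot\hat y')^2\ge1-\eta^2$, then $y$ lies within $O(\eta)$ of a bounded segment of the line $\mathbb Ry'$. This neighbourhood is covered by $O(1/\eta)$ balls of radius $O(\eta)$. By (4.7),

$$\mathbb E(\hat y\cdot\hat y')^{2R}\le C\eta^{-1}2^{-M}+e^{-M}\le\frac1{16N}.$$

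The left side equals $\|\mathcal S\|_{HS}^2$, where $\mathcal S$ is the second moment operator of $\hat y^{\otimes R}$. Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal L$ of dimension at most $N$. Then

$$\mathbb E|\Pi\hat y^{\otimes R}|^2=\operatorname{tr}(\Pi\mathcal S)\le\sqrt N\|\mathcal S\|_{HS}\le\tfrac14 .$$

Hence $\operatorname{dist}(\hat y^{\otimes R},\mathcal L)^2\ge\frac12$ on a set $\mathcal A\subset\mathcal U$ with $\mu(\mathcal A)\ge\mu(\mathcal U)/2$.

*Step 3: scaling.* Let $\varsigma=(C_0m^2R^2)^{-1}$ and $Y(a)=\varsigma\Sigma^{-1/2}y(a)$. For $|\theta|_\infty\le C_0mR^2$, the function $o=\varsigma\sum_i\theta_i\chi_i$ belongs to $\mathbb B$, and

$$Z(o,0)=\int e^{-(\theta\cdot Y)^2/2}d\mu .$$

In the same way, $Z_N(o,0)$ is a rule as in Proposition 2.3.

We have $Y(a-t)=e^tY(a)$. Choose $t=O(\log M)$ such that $R\le|Y(a-t)|^2\le C_1R$ for all $a\in\mathcal U$, with $C_1$ independent of $N$. The event in (2.2) then contains $\mathcal A-t$. By (2.1), condition (2.2) holds with $p_0=ce^{-Ct^2}$. Since $R=M^{O(1)}$, Proposition 2.3 gives the lower bound.

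*Step 4: the upper bound.* We use the classical device of a control variate. Take the Karhunen–Loève representation, and the set $\Lambda$ of (4.4) for $n=\lfloor\sqrt N\rfloor$. This set and its error bound do not depend on $(o,\delta)$.

Estimate the coefficients $F_\nu$, $\nu\in\Lambda$, by sample means over $N'=\lfloor N/2\rfloor$ independent draws from $\gamma$. As $|F|\le1$, the resulting polynomial $\tilde F$ satisfies

$$\mathcal E\|F-\tilde F\|_{L^2}^2\le Ce^{-c(\log\log N)^2}+\sqrt N/N'.$$

Add to $\int\tilde F\,d\gamma$ the mean of $F-\tilde F$ over $N'$ further draws. The mean square error is at most $\mathcal E\|F-\tilde F\|_{L^2}^2/N'$. The estimator is linear in the $2N'$ values of $F$, with weights independent of $F$, so it has the form (4.5). □

Errors could in principle cancel in a ratio. We show next that such cancellation does not improve the worst case. For $\ell\in\mathbb B$ put

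$$E(o,\delta;\ell)=\int(\ell,P)\,d\mu^\delta,\qquad E_N(o,\delta;\ell)=\frac1{Z_N(o,\delta)}\sum_{i=1}^N\omega_i(\ell,P_i)\Theta_i .$$

**Theorem 4.6.** *Let Assumption 3.1 hold and let $N\ge16$. For every deterministic rule (4.5) such that $Z_N$ has no zero in $\mathbb B\times[-1,1]$,*

$$\sup_{o,\ell\in\mathbb B,\ |\delta|\le1}|E(o,\delta;\ell)-E_N(o,\delta;\ell)|\ge N^{-1/2}e^{-C(\log\log N)^2}.$$

*The constant does not depend on the rule.*

*Proof.* Denote the supremum by $\epsilon$; we may assume $\epsilon\le1$. Rescaling the weights does not change $E_N$, so let $Z_N(0,0)=Z(0,0)=1$. Then $Z_N>0$ on $\mathbb B\times[-1,1]$. On this set $c\le Z\le1$ by Jensen's inequality, and hence $|E|\le C$.

Put $r=\log(Z_N/Z)$. The identity $\Sigma\,\partial_\delta\log Z=E(o,\delta;o)-\delta$ also holds for $Z_N$ and $E_N$. Therefore

$$r(o,\delta)=r(o,0)+O(\epsilon).\tag{4.8}$$

Fix $o\in\mathbb B$. For $0\le t\le1$ put $\bar Z(t)=\int_{-1}^1(1-\delta^2)Z(to,\delta)\,d\delta$, and define $\bar Z_N$ likewise. We have

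$$\partial_tZ(to,\delta)=-\partial_\delta\big[Z(to,\delta)E(to,\delta;o)\big].$$

Integration by parts gives

$$\bar Z'(t)=-2\int_{-1}^1\delta\,Z(to,\delta)E(to,\delta;o)\,d\delta ,$$

and the same formula holds with the index $N$.

By (4.8), $Z_N(to,\delta)=e^{r(to,0)}Z(to,\delta)(1+O(\epsilon))$. The factor $e^{r(to,0)}$ cancels in $\bar Z_N'/\bar Z_N$, so $(\log\bar Z_N)'=(\log\bar Z)'+O(\epsilon)$. Also $\log(\bar Z_N/\bar Z)(t)=r(to,0)+O(\epsilon)$. Integrating from $t=0$ to $1$ yields $r(o,0)=O(\epsilon)$.

Thus $|Z_N(o,0)-Z(o,0)|\le C\epsilon$ for all $o\in\mathbb B$, and Theorem 4.5 applies. □

### 4.3. Complexity of general algorithms

We now allow arbitrary algorithms, and replace Assumption 3.1 by the following class of inputs. Fix an integer $s\ge2$. An *instance* has

$$D=(-1,1),\quad f=1,\quad k=2,\quad\Sigma=I,\quad\delta=0,\quad a=\sum_{j\le J}u_j\psi_j .$$

It is specified by $J$ and by splines $\psi_j,o_1,o_2,\ell$ with rational knots and coefficients, subject to

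$$\|\psi_j\|_{C^s}\le j^{-s},\qquad\|o_1\|_{C^s},\ \|o_2\|_{C^s},\ \|\ell\|_{C^s}\le1 .$$

These instances satisfy Assumptions 4.3 and 4.5 of [11] uniformly. The task is to compute $\int(\ell,P)\,d\mu^\delta$.

The *randomized strong exponential time hypothesis* (cf. [12]) states that for every $\varrho'<1$ there is $w$ such that no bounded-error randomized algorithm decides $w$-SAT on $n$ variables in time $O(2^{\varrho'n})$.

**Theorem 4.7.** *Assume this hypothesis, and let $s\ge2$ and $0<\varrho<1$. No randomized algorithm computes the posterior expectation of every instance to every given accuracy $\varepsilon\in(0,1)$, with probability at least $2/3$, in time $L^{O(1)}\varepsilon^{-\varrho}$. Here $L$ is the bit length of the instance.*

*Proof.* Suppose such an algorithm exists. Fix $w$ and consider a $w$-CNF formula in $n$ variables, with $n$ large. Implied constants may depend on $w$ and $s$.

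*Step 1: exponential sums are observable.* If $a$ is even, then $P'=-xe^{-a}$. Let $\chi$ be a spline bump in $(1/2,1)$ with $\int x\chi=1$. If $a$ is constant on the support of $\chi$, then $(\chi',P)$ equals the value of $e^{-a}$ there.

Fix an admissible even spline $\psi_1$ which equals $-c_0$ on one subinterval of $(1/2,1)$ and $-2c_0$ on another, where $c_0>0$. Write $\xi=c_0u_1$ and $y_j=u_{j+1}$ for $j\le n$. In these subintervals place $M$ bumps, with widths and gaps of order $1/M$. Take the remaining $\psi_j$ even, with prescribed constant values on the supports of the bumps.

In this way $\mathcal G_1$, $\mathcal G_2$ and $(\ell,P)$ can be made equal to any three sums having in total $M$ terms of the form

$$\omega\exp\Big(b\xi+\sum_{j\le n}\lambda_jy_j\Big),\qquad b\in\{1,2\},\quad|\omega|,|\lambda_j|\le(nM)^{-C_3}.\tag{4.9}$$

Here $\omega$ and the $\lambda_j$ are rational, and $C_3$ depends only on $s$.

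*Step 2: encoding the formula.* Let $l=\lceil\log n\rceil$ and

$$\pi(z)=\int_z^l(1-x^2/l^2)^{2l^6}dx\Big/\int_0^l(1-x^2/l^2)^{2l^6}dx .$$

This polynomial is nonincreasing, $\pi(0)=1$, and $0\le\pi\le2$ on $[-l,l]$. The denominator is at least $cl^{-2}$, so $\pi\le Cl^3e^{-2l^2}$ on $[1/l,l]$.

With $h=n^{-C_4}$ for an integer $C_4$, and $z_j=(e^{hy_j}-1)/h$, define

$$\Xi(y)=\sum_{\text{clauses}}\ \prod_{\text{literals of the clause}}\pi(\pm z_j)^2 .$$

The sign is $+$ for the $j$th variable and $-$ for its negation.

If the formula is unsatisfiable, the assignment given by the signs of $y$ violates a clause, so $\Xi\ge1$ everywhere. If it is satisfiable, then $\Xi\le n^{-2}$ whenever $y$ has the signs of a satisfying assignment and $2/l\le|y_j|\le l/2$ for all $j$. This event has probability at least $2^{-n-o(n)}$.

Both $\Xi$ and $\Xi^2$ are exponential sums. They have $n^{O(1)}$ terms, with a bound independent of $h$. Their exponents $\lambda_j$ are $O(l^6h)$ and their coefficients are bounded by $\exp(O(l^7))$. We fix $C_4\ge3$ so large that the exponents satisfy (4.9).

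*Step 3: what the algorithm computes.* Put $\xi_0=\lceil n^{1/4}\rceil\log16$, $r=\lceil2n^{3/4}\rceil$ and

$$G_1=e^{\xi-\xi_0/4}(1-e^{\xi-\xi_0}),\qquad G_2=ne^{\xi-\xi_0}\,\Xi(y),\qquad Z(t)=\mathbb E\,e^{-(G_1^2+tG_2^2)/2}.$$

Let $0\le t\le r$ with $\sqrt t$ rational. All coefficients of $G_1$, $\sqrt t\,G_2$ and $G_2^2$ are smaller than any power of $1/n$. By Step 1 there is an instance with $\mathcal G=(G_1,\sqrt t\,G_2)$ and $(\ell,P)=G_2^2$. Its posterior expectation is $-2Z'(t)/Z(t)$.

We have $\mathbb E[G_1^2+rG_2^2+G_2^4]\to0$ as $n\to\infty$. On the half disc $\operatorname{Re}t>0$, $|t|<2r$, it follows that $|Z-1|\le1/2$, and that $Z'/Z$ is holomorphic and bounded together with its derivative.

For $i\le r$, integrate $Z'/Z$ over $[0,i]$ by Gauss–Legendre quadrature, with $O(n)$ nodes on each of $O(n)$ dyadic subintervals. Round the weights and the square roots of the nodes to $O(n)$ bits. The total error, including the omitted interval at $0$, is at most $4^{-n}$. Hence, for $\varepsilon\ge4^{-n}$, we obtain every $Z(i)/Z(0)$ with error $O(r\varepsilon)$ from $n^{O(1)}$ calls on instances of length $n^{O(1)}$. Taking medians of repeated calls makes the total failure probability small.

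We thus obtain $I(\Xi)/Z(0)$ with error $O(r2^r\varepsilon)$, where

$$I(\Xi)=\sum_{i=0}^r(-1)^i\binom riZ(i)=\mathbb E\big[e^{-G_1^2/2}(1-e^{-G_2^2/2})^r\big].\tag{4.10}$$

We do the same with $\Xi$ replaced by the constant $1$, which leaves $Z(0)$ unchanged.

*Step 4: the gap.* Each of the following events contributes at most $e^{-2n}$ to (4.10).

* The event $\max_j|y_j|>n$, by its probability.
* The event $\max_j|y_j|\le n$, $\xi\le\xi_0/2$. There $\Xi\le\exp(O(l^7))$, so $G_2\le e^{-\xi_0/4}$ and the integrand is at most $e^{-r\xi_0/2}$.
* The event $\xi>\xi_0/2$, $|\xi-\xi_0|>1$. There $|G_1|\ge n$.

If $|\xi-\xi_0|\le1$ and $\Xi\ge1$, then $G_2\ge n/e$, and the $r$th power in (4.10) is $1-O(e^{-2n})$. Consequently

$$I(1)-I(\Xi)=\mathbb E\Big[1_{|\xi-\xi_0|\le1}\,e^{-G_1^2/2}\big(1-(1-e^{-G_2^2/2})^r\big)\Big]+O(e^{-2n}).$$

For an unsatisfiable formula this is $O(e^{-2n})$. For a satisfiable one, the integrand is nonnegative, and it is at least $1/4$ when $|\xi-\xi_0|\le e^{-\xi_0}$ and $\Xi\le n^{-2}$. So the difference is at least $e^{-O(\sqrt n)}2^{-n-o(n)}$.

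Since $r2^r=2^{o(n)}$, accuracy $\varepsilon=2^{-(1+\eta)n}$ separates the two cases, for any fixed $\eta\in(0,1)$. The running time is $n^{O(1)}2^{(1+\eta)\varrho n}$. Choosing $\eta$ with $(1+\eta)\varrho<1$, independently of $w$, contradicts the hypothesis. □

## 5. Concluding remarks

The unboundedness of the log-normal forward map is a technical obstacle for MCMC, which was overcome in [11]. For methods based on sparsity it changes the result. Under Assumptions 3.1 and 3.3, the posterior density has no algebraic $n$-term Hermite rate. Under Assumption 3.1 alone, no rule of the form (4.5) has an order above $1/2$ uniformly over smooth observation functionals. A positive lower bound on the coefficient therefore cannot simply be dropped from the theory.

The bounds are asymptotic and come from the tails of the prior. When the prior variance is small, they are compatible with fast convergence over a long initial range.

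Three questions remain open.

* Assumption 3.3 fails when the source and an observation weight are both positive. Apart from the case in Remark 3.4, we do not decide sparsity there.
* Theorems 4.5 and 4.6 are worst case statements. They do not exclude faster convergence for a particular observation functional, or for rules adapted to it.
* For arbitrary algorithms, Theorem 4.7 excludes cost exponents below one, conditionally and with the prior as part of the input. Whether the Monte Carlo exponent two is necessary in that generality is not settled here.

## 6. Appendix A: Proof of Proposition 2.3

Let $g_t$ be the density of $N(0,tI_m)$, let $g=g_1$, and write $\mathcal F\phi(y)=\int e^{\mathrm i\theta\cdot y}\phi(\theta)\,d\theta$. Fix a realization of the rule. Let $\Pi_r$ be the orthogonal projection onto the span of $Y_1^{\otimes r},\dots,Y_N^{\otimes r}$. With $n=mR^2$ define

$$q(y)=\sum_{r=0}^n\beta_r\big(|y|^{2r}-|\Pi_ry^{\otimes r}|^2\big),\qquad\beta_r=\frac{(1-1/R)^r}{2^rr!}.$$

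Each summand is nonnegative and vanishes on the lines $\mathbb RY_i$.

*Step 1.* We claim that

$$q(\mathrm i\partial)g=g_{1/R}+\lambda g,\qquad\|\lambda\|_{L^2(g)}\le1+\sqrt{NR}.\tag{6.1}$$

For a homogeneous polynomial $\pi(y)=\langle\mathsf T,y^{\otimes l}\rangle$, the function $\pi(\partial)g/g$ lies in the $l$th Wiener chaos, and its squared norm is at most $l!\,|\mathsf T|^2$. We have $\|\Pi_r\|_{HS}^2\le N$, and different chaoses are orthogonal. So the terms containing $\Pi_r$ contribute a function of squared norm at most

$$N\sum_r\beta_r^2(2r)!\le N\sum_r(1-1/R)^{2r}\le NR .$$

For $0<t\le1$, the chaos expansion of $g_t/g$ and its norm are

$$\frac{g_t}g=\sum_{r\ge0}\frac{(1-t)^r}{2^rr!}\frac{(-\Delta)^rg}g,\qquad\Big\|\frac{g_t}g\Big\|_{L^2(g)}^2=(t(2-t))^{-m/2}.$$

The expansion is verified by integrating both sides against $e^{\theta\cdot z-|z|^2/2}g(\theta)$. The terms $|y|^{2r}$ of $q$ produce this series for $t=1/R$, truncated at $r=n$. By comparison with the series for $t=1/(2R)$, the omitted tail has squared norm at most $e^{-n/R}(2R)^{m/2}\le1$. This proves (6.1).

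*Step 2.* We replace $g$ by a function with compact support. Let $L=C_0n/2$. Choose an even smooth cutoff $0\le\chi\le1$, supported in $[-L,L]$ and equal to one on $[-L+1,L-1]$, with $|\chi^{(j)}|\le(Cn)^j$ for $j\le2n$. It is obtained by convolving an indicator function with $2n$ mollifiers of width of order $1/n$.

Let $\varphi$ be the density of $N(0,1/2)$ on $\mathbb R$, let $\phi=\chi\varphi$, and put

$$\tilde g(\theta)=\prod_{j=1}^m(\phi*\phi)(\theta_j).$$

Then $\tilde g$ is supported in $\Omega=[-C_0n,C_0n]^m$, and $\mathcal F\tilde g\ge0$.

For $j\le2n$ we have $|\varphi^{(j)}(x)|\le(Cn)^je^{-x^2/2}$. By Leibniz's rule, the derivatives of $\phi-\varphi$ up to order $2n$ are bounded by $(Cn)^{2n}e^{-L^2/4}$. Use $\phi*\phi-\varphi*\varphi=(\phi-\varphi)*(\phi+\varphi)$ and telescope the product. This shows that all derivatives of $\tilde g-g$ up to order $2n$ are bounded by $m(Cn)^{4n}e^{-L^2/4}$.

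The entries of the projection $I-\Pi_r$ have modulus at most one. Hence the moduli of the coefficients of $q$ sum to at most $\sum_r\beta_rm^{2r}\le e^{m^2}$. As $m,R\le n$, a sufficiently large absolute constant $C_0$ gives

$$|q(\mathrm i\partial)(\tilde g-g)|\le|\Omega|^{-1},\qquad|\mathcal F\tilde g-\mathcal Fg|\le\|\tilde g-g\|_{L^1}\le\tfrac12e^{-R-1}.\tag{6.2}$$

*Step 3.* Let $\zeta\sim N(0,1)$, so that $e^{-x^2/2}=\mathbb E_\zeta e^{\mathrm i\zeta x}$. Our fooling function is

$$\Psi(y)=\int_\Omega e^{-(\theta\cdot y)^2/2}\,q(\mathrm i\partial)\tilde g(\theta)\,d\theta=\mathbb E_\zeta\big[q(\zeta y)\,\mathcal F\tilde g(\zeta y)\big].$$

It is nonnegative and vanishes at every node.

Suppose that $y$ satisfies the conditions in (2.2), with $\mathcal L$ the range of $\Pi_R$. Put $z=\zeta^2|y|^2/2$. The event $R\le z\le R+1$ has probability at least $c/R$. On this event, the term $r=R$ of $q$, (6.2) and Stirling's formula give

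$$q(\zeta y)\,\mathcal F\tilde g(\zeta y)\ge c\,z^Re^{-z}/R!\ge cR^{-1/2}.$$

Therefore $\mathbb E\Psi(Y)\ge cp_0R^{-3/2}$.

Let $\operatorname{err}(\theta)$ be the cubature error for $e^{-(\theta\cdot y)^2/2}$. Since the rule returns zero for $\Psi$, we have $\mathbb E\Psi(Y)=\int_\Omega\operatorname{err}\cdot q(\mathrm i\partial)\tilde g$. By (6.1) and (6.2),

$$cp_0R^{-3/2}\le\|\operatorname{err}\|_{L^2(\Omega,g_{1/R})}+(1+\sqrt{NR})\|\operatorname{err}\|_{L^2(\Omega,g)}+\|\operatorname{err}\|_{L^2(\Omega,|\Omega|^{-1})}.$$

The three measures have mass at most one and do not depend on the rule. Apply $\mathcal E$, Jensen's inequality and Fubini's theorem. The right side is then at most $(3+\sqrt{NR})\sup_\Omega(\mathcal E|\operatorname{err}|^2)^{1/2}$, which proves the proposition. □

## 7. Appendix B: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Put $\Delta=\lambda^2/M$. Go through the unordered pairs $\{i,j\}$, including those with $i=j$, in some order. Give each pair the largest weight $x_{ij}=x_{ji}\in[0,A_{ij}^2]$ which keeps all row sums at most $\Delta$. Let $d_i$ be the final row sums and $W=\sum_id_i<\infty$. Call $i$ saturated if $d_i=\Delta$. If neither $i$ nor $j$ is saturated, then $x_{ij}=A_{ij}^2$.

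We claim that $W\ge\lambda^2$. This is clear if at least $M$ indices are saturated. Otherwise the given subspace contains a unit vector $h$ vanishing at all saturated indices. Cauchy–Schwarz then gives $W\ge(h^\top Ah)^2\ge\lambda^2$.

The variable $U=\sum_{i,j\in S}x_{ij}$ is at most $\|A_S\|_{HS}^2$, and its mean is at least $p^2W$. Changing the membership of $i$ changes $U$ by at most $2d_i$, and $\sum_i(2d_i)^2\le4\Delta W$. McDiarmid's bounded differences inequality gives

$$\mathbb P(U<p^2W/2)\le\exp\Big(-\frac{p^4W}{8\Delta}\Big)\le\exp(-p^4M/8).\qquad\square$$

*Proof of Lemma 4.2.* Let $w,w'$ be independent copies of $w_S$, and put

$$\phi(\theta)=\mathcal G_1(b+w\cos\theta+w'\sin\theta).$$

By rotation invariance, $\phi$ is a stationary process on the circle. Conditionally on $w$,

$$\phi''(0)=D^2\mathcal G_1(b+w)[w',w']-D\mathcal G_1(b+w)[w]$$

is a Gaussian polynomial of degree at most two, with variance $2\|A(b+w)_S\|_{HS}^2$.

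For a nonzero polynomial $q$ of this kind, the Carbery–Wright inequality [4] states that $\mathbb P(|q|\le\epsilon\|q\|_{L^2})\le C\sqrt\epsilon$. The constant is absolute, so the inequality extends to countably many variables. Put $\lambda'=c\eta^2\lambda$ with $c$ small, and $\sigma=c_*\lambda^3$. The probability in the lemma is then at most

$$\eta/3+\mathbb P(|\phi(0)|\le\sigma,\ |\phi''(0)|\ge\lambda').$$

By stationarity, the last probability is the expected fraction of the circle on which $|\phi|\le\sigma$ and $|\phi''|\ge\lambda'$.

By (3.3), Markov's inequality and Lemma 3.2, there is $L\ge1$ such that $\|\phi'''\|_\infty\le L$ with probability at least $1-\eta/3$. This $L$ does not depend on $b$, $S$ or the representation. On that event, divide the circle into $O(L/\lambda')$ arcs of length at most $\lambda'/(2L)$.

If an arc contains a point with $|\phi''|\ge\lambda'$, then $|\phi''|\ge\lambda'/2$ on the whole arc. The part of that arc where $|\phi|\le\sigma$ thus has length at most $C(\sigma/\lambda')^{1/2}$. The total fraction is at most

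$$CL\sigma^{1/2}\lambda'^{-3/2}\le CLc_*^{1/2}\eta^{-3},$$

which is at most $\eta/3$ for small $c_*$. □
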